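# The Law of the Sharpness under SGD: Random Matrices and a Sign Change at the Edge of Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liao, Kolomvaki and Kyrillidis (2026) predicted that stochastic gradient descent (SGD) holds the sharpness a distance $\eta\beta\sigma_u^2/(4\alpha)$ below the threshold $2/\eta$. Their argument treats one unstable eigenvalue and assumes both a stationary state and a mean-field closure. We determine the whole distribution of the sharpness for any number $k$ of unstable eigenvalues, with neither assumption. For smooth losses with a sharp valley, we prove that a single SGD run samples the unique equilibrium of a matrix-valued diffusion, over times long enough for the parameters to move a distance of order one. An entropy identity shows that the mean-field formula always bounds the total gap of the $k$ eigenvalues from below. We characterize equality, and in that case the top block of the Hessian is an explicit Gaussian random matrix. For isotropic landscapes, including a two-layer linear network, it is a shifted Gaussian orthogonal ensemble. Finally, the mean sharpness is below $2/\eta$ at every noise level if and only if $k=1$. For every $k\ge2$, it is above $2/\eta$ for large batches and below it for smaller ones.

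## 1 Introduction

**Motivation.** Gradient descent (GD) with step size $\eta$ typically drives the sharpness $S(\theta)=\lambda_{\max}(\nabla^2L(\theta))$ of a neural network to about $2/\eta$ (Cohen et al., 2021). Damian et al. (2023) traced this Edge of Stability (EoS) to a feedback loop in which oscillations along the top eigenvector reduce the curvature. Liao et al. (2026) added gradient noise to the loop and obtained
$$S_{\rm eq}\approx\frac2\eta-\frac{\eta\beta\sigma_u^2}{4\alpha}.\tag{1}$$
Here $\alpha$ is the rate of progressive sharpening, $\beta$ is the strength of the feedback, and $\sigma_u^2$ is the noise variance along the top eigenvector.

**Problem Statement.** Three issues separate (1) from a theory of the equilibrium.

First, the equilibrium is assumed. The coupling theorem behind (1) lasts for a time comparable to one oscillation of the sharpness, and the formula rests on further hypotheses of stationarity, decorrelation and frozen coefficients.

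Second, (1) needs an isolated top eigenvalue, whereas networks commonly have several eigenvalues at the threshold (Cohen et al., 2025).

Third, measured plateaus can lie above $2/\eta$. With $2/\eta=200$, Liao et al. report $190.8$ at batch size $50$ and $207.4$ at batch size $1000$. We therefore ask:

> *What distribution does the top of the Hessian spectrum follow during SGD, and on which side of $2/\eta$ does the mean sharpness lie?*

**Main Contributions.** We work with smooth sharp-valley losses, a fixed step size, and noise at the scale used by Liao et al.

1. **An equilibrium law for SGD (Section 4.1).** For every $k$, the predicted dynamics have a unique stationary law. The empirical distribution of one SGD run converges to it as the landscape changes. The result covers order $\epsilon^{-2}$ steps, where one oscillation takes order $\epsilon^{-1}$.

2. **The exact status of the mean-field formula (Section 4.2).** The total gap equals its mean-field value plus a nonnegative Fisher information. We give a necessary and sufficient condition for this correction to vanish.

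3. **A random matrix law (Sections 4.2 and 5).** Under that condition the top Hessian block is Gaussian, and the batch size affects only its mean. In the isotropic case, (1) becomes
$$S\ \overset{\rm law}{\approx}\ \frac2\eta+\sqrt\alpha\,\lambda_{\max}(\mathrm{GOE}_k)-\frac{\eta\beta\sigma_u^2}{4\alpha}.\tag{2}$$
The new term has mean zero for $k=1$ and mean about $\sqrt{2k\alpha}$ for large $k$.

4. **A sign change (Section 4.3).** For every landscape satisfying our assumptions with $k\ge2$, Gaussian or not, the sharpness gap is negative for weak noise and positive for strong noise.

## 2 Preliminaries

The space $\mathrm{Sym}_k$ of symmetric matrices carries the Frobenius inner product and norm $|\cdot|$. For $Q\in\mathrm{Sym}_k$, put $\mathcal J_QZ=QZ+ZQ$. This operator on $\mathrm{Sym}_k$ is positive definite when $Q\succ0$.

**Setup.** We use the sharp-valley scaling of Berthier (2026), allowing the valley to be curved:
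$$L=L_0+\epsilon^2h,\qquad\theta_{t+1}=\theta_t-\eta\bigl(\nabla L(\theta_t)+\xi_t\bigr).$$
The functions $L_0,h:\mathbb R^d\to\mathbb R$ are smooth, $\eta$ is fixed, and $\epsilon\to0$. The valley $\mathcal M$ is a smooth embedded manifold of local minimizers of $L_0$. For $z\in\mathcal M$, we require the kernel of $H(z)=\nabla^2L_0(z)$ to be the tangent space, and we write $P(z)$ for the orthogonal projection onto it. The noise is $\xi_t=\xi(\theta_t,B_t)$, with i.i.d. batches $B_t$.

**The critical block and its gradient.** Suppose the top $k$ eigenvalues of $H(z)$ are separated from the others. Let $U(z)\in\mathbb R^{d\times k}$ be a smooth orthonormal frame of their spectral subspace. Define
$$K(z)=U^\top HU-\tfrac2\eta I,\qquad\mathcal Se=U^\top\nabla^3L_0(z)[Pe]\,U,\qquad\kappa[x]=U^\top\nabla^3L_0(z)[Ux]\,U.$$
The map $\mathcal S:\mathbb R^d\to\mathrm{Sym}_k$ replaces the sharpness gradient. Its adjoint satisfies
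$$\mathcal S^*(xx^\top)=P\,\nabla^3L_0(z)[Ux,Ux].\tag{3}$$

**Progressive sharpening.** The matrix versions of $\alpha$, $\beta$ and the squared oscillation amplitude $2\alpha/\beta$ are
$$A=-\mathcal S\nabla h,\qquad\mathcal B=\mathcal S\mathcal S^*,\qquad\Sigma=2\mathcal B^{-1}A.$$

**The constrained trajectory.** Let $\Pi=P-\mathcal S^*\mathcal B^{-1}\mathcal S$. Our reference curve $\theta^\dagger:[0,T]\to\mathcal M$ solves
$$\dot\theta^\dagger=-\Pi\nabla h(\theta^\dagger),\qquad K(\theta^\dagger)=0.$$
This is the gradient flow of $h$ with $k$ eigenvalues held at $2/\eta$. It is an arc of the central flow of Cohen et al. (2025), and $\Sigma$ is its Lagrange multiplier. The flow does not depend on the frame. Its image is a point or an embedded arc, so we may fix one smooth frame near the whole curve.

## 3 Self-Stabilization with Several Eigenvalues

This section is heuristic. Let $z_t$ be the point of $\mathcal M$ nearest to $\theta_t$, and set
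$$x_t=\frac{(-1)^t}{\epsilon}U(z_t)^\top(\theta_t-z_t),\qquad Y_t=\frac{K(z_t)}\epsilon,\qquad\tau_t=\eta\epsilon^2t.\tag{4}$$
On the time scale $s=\eta\epsilon t$, four effects have the same size.

*Stage 1: Sharpening.* Descent of $h$ along the valley increases $Y$ at rate $A$.

*Stage 2: Instability.* The oscillation follows $\dot x=Yx$, so it grows along the positive eigenspaces of $Y$.

*Stage 3: Stabilization.* By (3), the cubic term decreases $Y$ at rate $\frac12\mathcal B(xx^\top)$. Cancelling Stage 1 would require $xx^\top=\Sigma$. If $\Sigma$ has rank at least two, this is impossible at any single instant. The eigenvalues of $Y$ must keep moving, and their spread raises the largest one.

*Stage 4: Noise.* The noise feeds the oscillation, and $Y$ shifts downward to compensate.

The sign of the gap is decided by the spread in Stage 3 against the shift in Stage 4.

## 4 Main Theoretical Results

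The following conditions are imposed at every point of $\theta^\dagger$.

**Assumption 1 (Multiplicity).** The largest eigenvalue of $H$ is $2/\eta$, with multiplicity exactly $k$.

**Assumption 2 (Progressive sharpening).** The operator $\mathcal B$ is invertible, and $\Sigma\succ0$.

**Assumption 3 (Noise).** There are $\nu>0$ and a Lipschitz matrix field $\Gamma$ with $U^\top\Gamma U\succ0$ such that, uniformly for $\theta$ near the curve and for every $p\ge1$,
$$\mathbb E\xi=0,\qquad\mathbb E\xi\xi^\top=\nu\epsilon^3\bigl(\Gamma(\theta)+O(\epsilon^{1/2})\bigr),\qquad\mathbb E|\xi|^p=O_p(\epsilon^{3p/2}).$$

For $k=1$, Assumption 2 says that $\alpha,\beta>0$. The moment conditions in Assumption 3 hold for batches of $b=\lceil1/(\nu\epsilon^3)\rceil$ independent samples whose gradients are bounded and have covariance $\Gamma+O(\epsilon^{1/2})$. Thus $\nu$ is a normalized inverse batch size. The variance $\epsilon^3$ is the largest order permitted by the scaling assumption of Liao et al.

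### 4.1 The Equilibrium Law

**Definition (Predicted dynamics).** Fix $\tau\in[0,T]$ and evaluate all coefficients at $\theta^\dagger(\tau)$. Put $C=\eta U^\top\Gamma U$ and $\mathcal D=\eta\mathcal S\Gamma\mathcal S^*$. With independent standard Brownian motions $W$ in $\mathbb R^k$ and $W'$ in $\mathrm{Sym}_k$, let
$$dx=Yx\,ds+(\nu C)^{1/2}dW,\qquad dY=\tfrac12\mathcal B(\Sigma-xx^\top)\,ds+(\nu\mathcal D)^{1/2}dW'.\tag{5}$$

The operator $\mathcal D$ vanishes when the noise is normal to the valley. This is the case if, at $\epsilon=0$, all points of $\mathcal M$ make the same predictions on the data.

**Theorem 1 (Equilibrium).** *Under Assumptions 1–3, the system (5) does not explode and has a unique invariant probability measure $\pi_\tau$. This measure has a smooth density $\rho$, has moments of all orders, and is symmetric under $x\mapsto-x$. With $c_*=\frac12\operatorname{tr}C+\operatorname{tr}(\mathcal B^{-1}\mathcal D)$, it satisfies*
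$$\mathbb E\,xx^\top=\Sigma,\qquad\mathbb E\,\mathcal J_Y(xx^\top)=-\nu C,\qquad\langle\Sigma,\mathbb EY\rangle=-\nu c_*.\tag{6}$$

The proof is in Appendix A. Its main step is a Lyapunov function that allows for rotation of the eigenvectors of $Y$. The same function controls SGD itself.

**Theorem 2 (SGD samples the equilibrium).** *Let Assumptions 1–3 hold, let $|\theta_0-\theta^\dagger(0)|=O(\epsilon)$, and put $N=2\lfloor T/(2\eta\epsilon^2)\rfloor$. With probability tending to one, for all $2\lceil\log^2\epsilon\rceil\le t<N$,*
$$\begin{aligned}|\theta_t-\theta^\dagger(\tau_t)|&\le\epsilon^{1/3},\\ S(\theta_t)&=\tfrac2\eta+\epsilon\lambda_{\max}\bigl(Y_t+(-1)^t\kappa[x_t]\bigr)+O(\epsilon^{4/3}),\\ S\bigl(\tfrac{\theta_t+\theta_{t+1}}2\bigr)&=\tfrac2\eta+\epsilon\lambda_{\max}(Y_t)+O(\epsilon^{4/3}),\end{aligned}$$
*where $\kappa$ is evaluated at $\theta^\dagger(\tau_t)$. The corresponding expansions hold for each of the top $k$ eigenvalues. Moreover, for every continuous $F$ of polynomial growth,*
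$$\frac1N\sum_{t<N}F(\tau_t,x_t,Y_t)\longrightarrow\frac1T\int_0^T\mathbb E_{\pi_\tau}F(\tau,x,Y)\,d\tau\quad\text{in probability.}\tag{7}$$
*The same limit holds with $(-1)^tx_t$ in place of $x_t$.*

Appendix B contains the proof. Since $F$ may depend on $\tau$, the theorem gives the histogram of the sharpness in any fixed portion of the run. We now study $\pi=\pi_\tau$.

### 4.2 The Sharpness Gap and the Random Matrix Law

If $x$ and $Y$ were independent, (6) would give $\mathbb EY=-\nu G$, where $G\succ0$ solves
$$G\Sigma+\Sigma G=C.$$
For $k=1$ this is (1). The next theorem identifies the error in this closure. We write $|v|_C^2=\langle v,Cv\rangle$.

**Theorem 3 (Gap identity and Gaussian law).** *The equilibrium satisfies*
$$-\mathbb E\operatorname{tr}Y=\nu\operatorname{tr}G+\frac\nu2\,\mathbb E\bigl|\nabla_x\log\rho+\Sigma^{-1}x\bigr|_C^2+\frac\nu2\,\mathbb E\bigl|\nabla_Y\log\rho\bigr|_{\mathcal D}^2.\tag{8}$$
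*The following are equivalent:*

- *(a) $\mathcal D=0$, and $\mathcal B$ commutes with $\mathcal J_{\Sigma^{-1}}$.*
- *(b) $x$ and $Y$ are independent.*
- *(c) The decorrelation identity $\mathbb E\,\mathcal J_Y(xx^\top)=\mathcal J_{\mathbb EY}(\mathbb E\,xx^\top)$ holds.*
- *(d) $\mathbb EY=-\nu G$.*
- *(e) $\mathbb E\operatorname{tr}Y=-\nu\operatorname{tr}G$.*

*When they hold,*
$$\pi=\mathcal N(0,\Sigma)\otimes\mathcal N\bigl(-\nu G,\ \mathcal B\mathcal J_{\Sigma^{-1}}^{-1}\bigr).\tag{9}$$

The proof is in Appendix C. The commutation condition holds whenever $\Sigma$ or $\mathcal B$ is a multiple of the identity, and hence always for $k=1$. The covariance in (9) does not involve $\nu$. Reducing the noise therefore leaves the size of the Hessian fluctuations unchanged.

Let $\mathrm{GOE}_k$ be the random symmetric matrix with density proportional to $e^{-\operatorname{tr}Z^2/2}$.

**Corollary 4 (Random matrix law).** *Suppose $\mathcal D=0$ and $\mathcal B=\beta\,\mathrm{Id}$. Choose a basis with $\epsilon^2A=\operatorname{diag}(\alpha_1,\dots,\alpha_k)$, and let $(\sigma_{ij})=\nu\epsilon^3U^\top\Gamma U$. The entries $\epsilon Y_{ij}$, $i\le j$, are independent Gaussians with*
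$$\mathbb E\,\epsilon Y_{ij}=-\frac{\eta\beta\sigma_{ij}}{2(\alpha_i+\alpha_j)},\qquad\operatorname{Var}(\epsilon Y_{ii})=\alpha_i,\qquad\operatorname{Var}(\epsilon Y_{ij})=\frac{\alpha_i\alpha_j}{\alpha_i+\alpha_j}\quad(i<j).$$
*If all $\alpha_i=\alpha$ and $(\sigma_{ij})=\sigma_u^2I$, then $\epsilon Y$ has the law of $\sqrt\alpha\,\mathrm{GOE}_k-\frac{\eta\beta\sigma_u^2}{4\alpha}I$.*

*Proof.* Here $\Sigma=2A/\beta$ is diagonal, so $\mathcal J_\Sigma$ and $\mathcal J_{\Sigma^{-1}}$ act entrywise. Read off (9) in the orthonormal coordinates $Y_{ii}$ and $\sqrt2\,Y_{ij}$. ∎

With Theorem 2, this proves (2) at midpoints of consecutive iterates, and at the iterates themselves when $\kappa=0$. The mean $g_k=\mathbb E\lambda_{\max}(\mathrm{GOE}_k)$ satisfies $g_1=0$, $g_2=\sqrt\pi/2$ and $g_k\sim\sqrt{2k}$. If $k\to\infty$ after $\epsilon\to0$, the critical eigenvalues follow the semicircle law and the sharpness has Tracy–Widom fluctuations (Anderson et al., 2010).

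### 4.3 The Sign of the Gap

Define
$$m(\nu)=\mathbb E_\pi\lambda_{\max}(Y),\qquad\widetilde m(\nu)=\mathbb E_\pi\lambda_{\max}(Y+\kappa[x]).$$
These are the mean excesses of the sharpness over $2/\eta$, in units of $\epsilon$, at midpoints and at iterates. Convexity, the symmetry in $x$, and (6) give
$$m\le\widetilde m\le m+\|\kappa\|\sqrt{\operatorname{tr}\Sigma}.\tag{10}$$
For $k=1$, (6) gives $m=\widetilde m<0$ for all $\nu$. The next theorem does not assume the commutation condition.

**Theorem 5 (Weak and strong noise).**

*(i) If $k\ge2$, then $m(\nu)/\nu\to+\infty$ as $\nu\to0$. If, in addition, $A$ is not a multiple of $I$ or condition (a) of Theorem 3 holds, then $\liminf_{\nu\to0}m(\nu)>0$.*

*(ii) For every $k$, $\limsup_{\nu\to\infty}m(\nu)/\nu<0$. If $\mathcal D=0$, then $\mathbb E|Y/\nu+G|^p\to0$ as $\nu\to\infty$ for every $p\ge1$, and so $m(\nu)\sim-\nu\lambda_{\min}(G)$.*

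**Corollary 6 (Sign change).** *In the setting of Theorem 2, there is a deterministic number $\Delta(\nu)$ such that*
$$\frac1N\sum_{t<N}S(\theta_t)=\frac2\eta-\epsilon\,\Delta(\nu)+o_{\mathbb P}(\epsilon).$$
*If $k=1$, then $\Delta(\nu)>0$ for all $\nu$. If $k\ge2$, then $\Delta(\nu)<0$ for all sufficiently small $\nu$, and $\Delta(\nu)>0$ for all sufficiently large $\nu$.*

Both results are proved in Appendix D. In the isotropic case (2), write $\sigma_u^2=\sigma_1^2/b$. The local mean then crosses $2/\eta$ exactly once, at
$$b_*=\frac{\eta\beta\sigma_1^2}{4\alpha^{3/2}g_k}\qquad(k\ge2).$$
Differences between two batch sizes obey (1) exactly, but the large-batch baseline is higher by $g_k\sqrt\alpha$. Liao et al. likewise measure their gap from a baseline above $2/\eta$. We have not tested whether multiplicity accounts for the excess in their runs.

## 5 A Solvable Network

Consider the two-layer linear network $f(u_0,u)=W(qu_0+Vu)$, with $q\in\mathbb R^k$ and $V,W\in\mathbb R^{k\times k}$. Draw $(s_0,s,s')$ uniformly from $\{\pm1\}^{1+k+k}$. The input is $(s_0,\epsilon s)$ and the label is $\epsilon cs+\sigma s'$, where $c,\sigma>0$. The data thus have one strong uninformative feature, $k$ weak informative features, and label noise. Up to a constant, the expectation of the loss $\frac12|f-\text{label}|^2$ is
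$$L=\tfrac12|Wq|^2+\tfrac{\epsilon^2}2|WV-cI|^2.$$

**Proposition 7.** *Train all parameters by SGD with $b=\lceil1/(\nu\epsilon^3)\rceil$. Start at $q=0$, $W=\sqrt{2/\eta}\,I$ and $WV=p_0I$, where $0<p_0<c$. Put*
$$p(\tau)=c-(c-p_0)e^{-2\tau/\eta},\qquad a(\tau)=2p(\tau)\bigl(c-p(\tau)\bigr).$$
*For every $T>0$, the empirical distribution of $(S(\theta_t)-2/\eta)/\epsilon$ over $t<N$ converges weakly, in probability, to the law of*
$$\sqrt{a(\tau)}\,\lambda_{\max}(\mathrm{GOE}_k)-\frac{4\nu\sigma^2}{\eta\,a(\tau)},$$
*where $\tau$ is uniform on $[0,T]$ and independent of the matrix.*

*Proof.* Take $\mathcal M=\{q=0,\ \det W\ne0\}$, and let $U$ span the $q$-coordinates. Then $K=W^\top W-\frac2\eta I$ and $\kappa=0$. Also $\mathcal S(\delta W)=W^\top\delta W+\delta W^\top W$ and $\mathcal S^*Z=2WZ$.

At $W=\sqrt{2/\eta}\,I$ and $WV=pI$, these formulas give $\mathcal B=(8/\eta)\mathrm{Id}$ and $A=2p(c-p)I$. The gradient $\nabla_Wh$ lies in the range of $\mathcal S^*$. The constrained flow therefore fixes $W$ and has $\dot p=(2/\eta)(c-p)$.

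On $\mathcal M$, the limiting per-sample gradient covariance is $\sigma^2W^\top W$ in the $q$-block and zero elsewhere. Hence $C=2\sigma^2I$, $\mathcal D=0$ and $G=4\sigma^2I/(\eta a)$. Assumptions 1–3 hold, and Theorem 2 and Corollary 4 apply. ∎

## 6 Related Work

**Edge of Stability.** Damian et al. (2023) introduced self-stabilization and the constrained trajectory. The closest work to ours is Liao et al. (2026), whose noisy scalar recursion is the starting point for (5). Cohen et al. (2025) derived the central flow heuristically for several eigenvalues. Berthier (2026) proposed the scaling used here, formally derived the noiseless self-stabilization system for several eigenvalues, and explained why its fluctuations persist. Triggiano (2026) proved averaging principles with one unstable direction, for a stochastic surrogate and for GD on structured losses. These works do not determine a stationary law for the Hessian.

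**Noise and sharpness.** Andreyev and Beneventano (2024) found that a mini-batch curvature statistic saturates at $2/\eta$. Schmid and Murray (2026) study the EoS through moment equations with a Gaussian closure. Both emphasize fluctuations of the mini-batch Hessian, which are of lower order at our batch sizes. The identities (6) are fluctuation–dissipation relations in the sense of Yaida (2019).

**Thermostats.** With $-Y$ read as a friction, (5) is an adaptive Nosé–Hoover thermostat. For $\mathcal D=0$ and an isotropic target covariance, its Gaussian invariant measure and the noise-induced shift are known (Jones and Leimkuhler, 2011; Ding et al., 2014). The proof that (a) implies (9) adapts that calculation. Herzog (2018) constructed a Lyapunov function for scalar friction, and Leimkuhler et al. (2020) proved hypocoercive estimates using the explicit invariant measure. We need matrix friction with general $\Sigma$ and $\mathcal B$, where the equilibrium is not a product measure.

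**Methods.** The averaging step uses occupation measures, following Kurtz (1992). Identities between Fisher information and volume contraction appear in Bedrossian et al. (2022). The positivity calculation in Appendix D.2 is familiar from interior-point methods for semidefinite programming (Shida et al., 1998).

## 7 Conclusion

Along a regular arc of the central flow, the top Hessian block under SGD has a well-defined equilibrium distribution. Noise lowers its trace by at least the mean-field amount. When several eigenvalues are critical, their spread raises the largest one, and for weak noise this effect dominates. Under the commutation condition, both effects are given by an explicit Gaussian ensemble.

These results are asymptotic, and limits in $\nu$ are taken after $\epsilon\to0$. They do not cover noiseless GD, batches of bounded size, or the instants at which $k$ changes.

## Appendix A. Proof of Theorem 1

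Write $X=(x,Y)$, let $\mathsf b(X)=(Yx,\frac12\mathcal B(\Sigma-xx^\top))$, and let $\mathsf a=\operatorname{diag}(C,\mathcal D)$. The generator of (5) is
$$\mathcal Lf=\langle\mathsf b,\nabla f\rangle+\tfrac\nu2\operatorname{tr}(\mathsf a\nabla^2f).$$
We use four standard facts about non-explosive diffusions with smooth drift and additive noise. For F1–F3 see Hairer (2021). F4 is Echeverría's theorem (Ethier and Kurtz, 1986, Theorem 4.9.17), combined with uniqueness for the martingale problem.

- **F1.** If the noise fields and their iterated brackets with one another and the drift span every tangent space, then the process is strong Feller and its invariant measures have smooth densities.
- **F2.** An open set reachable at time $s$ by replacing the noise with a smooth control has positive probability at time $s$.
- **F3.** Distinct ergodic invariant probabilities of a strong Feller process have disjoint supports.
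- **F4.** A probability measure $\mu$ with $\mu(\mathcal Lf)=0$ for all $f\in C_c^\infty$ is invariant.

### A.1 A Lyapunov Function

**Lemma 8.** *Let $\nu\ge1$. There are $\Lambda\ge1$ and a smooth function $\mathcal V$ such that, with*
$$R^2=\Lambda^2\nu^2+|x|^2+2\langle Y,\mathcal B^{-1}Y\rangle,$$
*we have $R^2/4\le\mathcal V\le R^2$ and, for every integer $p\ge1$,*
$$\mathcal L\mathcal V^p\le-c_pR^{2p-1}+c_p'\nu^{2p-1}.\tag{11}$$
*The positive constants $\Lambda,c_p,c_p'$ do not depend on $\nu$ or $\tau$. For fixed $\nu$, the derivative $\partial_\tau\mathcal V$ and the first three derivatives of $\mathcal V$ in $X$ are $O(R^2)$.*

For a fixed $\nu<1$, we apply the lemma after absorbing $\nu$ into $C$ and $\mathcal D$.

*Proof.* We combine three functions. Throughout, $R\ge\nu$, $|X|=O(R)$, $|\nabla R|=O(1)$ and $|\nabla^2R|=O(1/R)$, uniformly in $\Lambda$.

*Step 1: energy.* The two occurrences of $x^\top Yx$ cancel, leaving
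$$\mathcal L(R^2/2)=\langle Y,\Sigma\rangle+\nu c_*.\tag{12}$$
For the same reason $\langle\mathsf b,\nabla R\rangle=\langle Y,\Sigma\rangle/R=O(1)$, and so $\mathcal LR=O(1)$.

Let $\gamma\in(0,1)$, and put $E=\{\lambda_{\max}(Y)\ge2\gamma R\}$. Outside $E$, the matrix $2\gamma RI-Y$ is positive definite, so its inner product with $\Sigma$ is at least $\lambda_{\min}(\Sigma)|2\gamma RI-Y|$. Hence, everywhere,
$$\langle Y,\Sigma\rangle\le-\lambda_{\min}(\Sigma)|Y|+O(\gamma R)+O(R)\mathbf 1_E.\tag{13}$$

*Step 2: large oscillations.* The function $\ell=2\langle Y,\mathcal B^{-1}I\rangle$ is $O(R)$ and satisfies $\mathcal L\ell=\operatorname{tr}\Sigma-|x|^2$. The product rule gives
$$\mathcal L(R\ell)=-R|x|^2+O(R).\tag{14}$$
The constants in (13) and (14) do not depend on $\gamma$.

*Step 3: unstable directions.* Choose a smooth $\varphi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,\gamma]$ and equals one on $[2\gamma,\infty)$. Set
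$$M=\Bigl(\frac{\gamma R}{2\nu\|C\|}\Bigr)^{1/2}\varphi(Y/R),\qquad u=Mx,\qquad\Psi=\log(1+|u|^2).$$
The matrix function $\varphi$ is smooth on $\mathrm{Sym}_k$, and $Y/R$ stays in a bounded set. With constants depending on $\gamma$,
$$|\nabla^jM|\lesssim\nu^{-1/2}R^{1/2-j}\quad(0\le j\le3),\qquad|\langle\mathsf b,\nabla\rangle M|\lesssim(\nu R)^{-1/2}(1+|x|^2).\tag{15}$$
The second bound uses $\langle\mathsf b,\nabla R\rangle=O(1)$.

The first three derivatives of $u\mapsto\log(1+|u|^2)$ are bounded. The terms of $\mathcal L\Psi$ in which $M$ is differentiated are therefore at most a constant times
$$|\langle\mathsf b,\nabla\rangle M||x|+\nu\bigl(|\nabla^2M||x|+|\nabla M|+|M||\nabla M||x|+|\nabla M|^2|x|^2\bigr)\lesssim R^{1/2}(1+|x|^2).$$
Since $M$ commutes with $Y$, the remaining terms equal
$$\frac{2u^\top Yu+\nu\operatorname{tr}(MCM)}{1+|u|^2}-\frac{2\nu\,u^\top MCMu}{(1+|u|^2)^2}.$$
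By the choice of $\varphi$, we have $u^\top Yu\ge\gamma R|u|^2$. Also $2\nu\|MCM\|\le\gamma R$. The last display is thus at least
$$\frac{\gamma R|u|^2+\nu\operatorname{tr}(MCM)}{1+|u|^2}\ge0.$$
On $E$ we have $\nu\operatorname{tr}(MCM)\ge\gamma R\lambda_{\min}(C)/(2\|C\|)$. Consequently, for some $c_\gamma>0$,
$$\mathcal L\Psi\ge c_\gamma R\,\mathbf 1_E-O_\gamma\bigl(R^{1/2}(1+|x|^2)\bigr).\tag{16}$$

*Step 4: combination.* Put $\mathcal V=R^2/2+\gamma R\ell-\Lambda'\Psi$. Choose $\Lambda'=\Lambda'(\gamma)$ so that the indicator term from (16) dominates the one in (13). Using $R\le\Lambda\nu+|x|+O(|Y|)$, we obtain
$$\mathcal L\mathcal V\le-(c_1-c_2\gamma)R-\gamma R|x|^2+O_\gamma\bigl(R^{1/2}(1+|x|^2)\bigr)+(c_1\Lambda+c_*)\nu,$$
where $c_1,c_2>0$ do not depend on $\gamma$ or $\Lambda$.

First take $\gamma$ so small that $c_2\gamma\le c_1/2$ and $\gamma|\ell|\le R/8$. Then take $\Lambda$ large. Since $R\ge\Lambda$, the $R^{1/2}$ term is absorbed. Since $\Psi\le\log(1+O(R^3))$, we also get $\Lambda'\Psi\le R^2/8$. This proves the bounds on $\mathcal V$, and $\mathcal L\mathcal V\le-c_1R/4+O(\nu)$.

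As $|\nabla\mathcal V|=O(R)$, the chain rule gives $\mathcal L\mathcal V^p\le-cR^{2p-1}+O(\nu R^{2p-2})$. Young's inequality yields (11).

Finally, (15) gives $|\nabla^j\Psi|=O(R^{j/2})$ for $1\le j\le3$. Also $\partial_\tau R=O(R)$, which gives $\partial_\tau\Psi=O(R^{3/2})$. The derivative bounds follow. ∎

### A.2 Existence and Uniqueness

By (11) and Itô's formula with stopping, the process does not explode, and its time-averaged laws have bounded moments of every order. A weak limit of these laws is invariant. By Fatou's lemma it satisfies
$$\mathbb E|X|^p=O_p(\nu^p)\qquad\text{uniformly in }\nu\ge1\text{ and }\tau.\tag{17}$$

Since $C\succ0$, the noise fields span all $x$-directions. The brackets
$$[\partial_{x_i},[\partial_{x_j},\mathsf b]]=\bigl(0,-\tfrac12\mathcal B(e_ie_j^\top+e_je_i^\top)\bigr)$$
span all $Y$-directions. Thus F1 applies.

A control can make $x$ follow any smooth path. To move $Y_0$ to $Y_1$ in time $s$, with no control on $Y$, we need
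$$\int_0^sxx^\top=s\Sigma-2\mathcal B^{-1}(Y_1-Y_0).$$
For large $s$ the right side is positive definite, so a piecewise constant path achieves it. Approximate that path in $L^2$ by smooth paths with prescribed endpoints. By F2, every open set is accessible from every point. Every invariant probability therefore has full support, and F3 gives uniqueness.

Uniqueness implies the symmetry in $x$. The moment bounds and Itô's formula give $\mathbb E\mathcal Lf=0$ for polynomials $f$. Taking $f=Y$, $xx^\top$ and $R^2/2$ proves (6). ∎

## Appendix B. Proof of Theorem 2

Here $\nu$ is fixed. Replace $\xi$ by $\xi\mathbf 1\{|\xi|\le\epsilon^{1.49}\}$. By Assumption 3, this changes its first two moments by $O(\epsilon^{10})$. With probability $1-o(1)$, the original and truncated runs agree until time $N$ or until they leave a fixed neighborhood of the curve. It suffices to treat the truncated run.

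Write $v_t=\theta_t-z_t$, $w_t=(I-UU^\top)v_t$ with $U=U(z_t)$, and $X_t=(x_t,Y_t)$. Call time $t$ *good* if
$$|X_t|\le\epsilon^{-0.01},\qquad|w_t|\le\epsilon^{1.48},\qquad|z_t-\theta^\dagger(\tau_t)|\le\epsilon^{0.4}.\tag{18}$$

### B.1 One-Step Expansion

In this subsection, coefficients are evaluated at $z_t$. Suppose first only that $z_t$ is near the curve and $|v_t|+|K(z_t)|=O(\epsilon^{0.99})$. Taylor's formula gives $\theta_{t+1}=z_t+(I-\eta H)v_t+e_t$, where
$$e_t=-\eta\bigl(\tfrac12\nabla^3L_0[v_t,v_t]+\epsilon^2\nabla h+\xi_t\bigr)+O(\epsilon^{2.97})=O(\epsilon^{1.49}).$$
The vector $(I-\eta H)v_t$ is normal to $\mathcal M$ at $z_t$. At the point $z_t+(I-\eta H)v_t$, the nearest-point projection thus has value $z_t$ and derivative $P+O(|v_t|)$. The frame changes by $O(|e_t|)$. It follows that
$$\begin{aligned}z_{t+1}&=z_t+Pe_t+O(\epsilon^{2.48}),\\U(z_{t+1})^\top v_{t+1}&=-(I+\eta K)U^\top v_t+U^\top e_t+O(\epsilon^{2.48}),\\K(z_{t+1})&=K(z_t)+\mathcal Se_t+O(\epsilon^{2.48}),\\|w_{t+1}|&\le\vartheta|w_t|+O(\epsilon^{1.49}),\end{aligned}\tag{19}$$
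with a fixed $\vartheta<1$.

For the third line, differentiating the frame in $K=U^\top(H-\frac2\eta I)U$ contributes only $O(|K||e_t|)$, because $(H-\frac2\eta I)U=UK$. For the fourth line, the normal eigenvalues outside the critical block lie in a compact subset of $(0,2/\eta)$.

In particular, $|X_{t+1}-X_t|=O(\epsilon^{0.49})$. Iterating (19) from the initial condition shows that $t_0=2\lceil\log^2\epsilon\rceil$ is good, that $X_t=O(1)$ and $|\theta_t-\theta^\dagger(0)|=O(\epsilon)$ for $t\le t_0$.

Now suppose (18) holds up to a factor of two. Then $v_t=(-1)^t\epsilon Ux_t+w_t$ gives
$$\nabla^3L_0[v_t,v_t]=\epsilon^2\nabla^3L_0[Ux_t,Ux_t]+O(\epsilon^{2.47}).$$
Put $r(x)=U^\top(\nabla h+\frac12\nabla^3L_0[Ux,Ux])$. From (3) and (19),
$$\begin{aligned}x_{t+1}-x_t&=\eta\epsilon Y_tx_t+(-1)^t\eta\bigl(\epsilon\,r(x_t)+U^\top\xi_t/\epsilon\bigr)+O(\epsilon^{1.47}),\\Y_{t+1}-Y_t&=\tfrac{\eta\epsilon}2\mathcal B(\Sigma-x_tx_t^\top)-\eta\,\mathcal S\xi_t/\epsilon+O(\epsilon^{1.47}).\end{aligned}\tag{20}$$

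### B.2 The Two-Step Generator

**Lemma 9.** *Let $t\le N-2$ be even and good, and let $f(\tau,X)$ be smooth. Let $[f]_t$ bound $\partial_\tau f$ and the first three $X$-derivatives of $f$ on $[0,T]\times\{|X-X_t|\le1\}$. Then, with $\mathbb E_t$ denoting expectation given the past,*
$$\mathbb E_tf(\tau_{t+2},X_{t+2})-f(\tau_t,X_t)=2\eta\epsilon\Bigl(\mathcal L_{\tau_t}f(\tau_t,X_t)+O\bigl(\epsilon^{1/3}[f]_t\bigr)\Bigr).$$

*Proof.* By (19), time $t+1$ satisfies (18) up to a factor of two. Add (20) at times $t$ and $t+1$. Replacing $(z_{t+1},X_{t+1})$ by $(z_t,X_t)$ on the right side costs $O(\epsilon^{1.48})$. The two terms containing $r$ then cancel. The increment $\delta X=X_{t+2}-X_t$ is
$$\delta X=2\eta\epsilon\,\mathsf b(X_t)+\frac\eta\epsilon\Bigl(U^\top(\xi_t-\xi_{t+1}),\ -\mathcal S(\xi_t+\xi_{t+1})\Bigr)+O(\epsilon^{1.47}).$$
The two noise vectors are uncorrelated up to $O(\epsilon^{10})$. Each has covariance $\nu\epsilon^3(\Gamma(\theta^\dagger(\tau_t))+O(\epsilon^{0.4}))$. Their sum and difference are therefore uncorrelated to leading order.

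Moving the coefficients from $z_t$ to $\theta^\dagger(\tau_t)$ changes $\mathsf b(X_t)$ by $O(\epsilon^{0.38})$. Hence
$$\mathbb E_t\delta X=2\eta\epsilon\bigl(\mathsf b(X_t)+O(\epsilon^{1/3})\bigr),\qquad\mathbb E_t[\delta X\otimes\delta X]=2\eta\epsilon\bigl(\nu\mathsf a+O(\epsilon^{1/3})\bigr).$$
Also $|\delta X|^3=O(\epsilon^{1.47})$ and $\tau_{t+2}-\tau_t=O(\epsilon^2)$. Taylor's formula completes the proof. ∎

### B.3 Confinement

Let $t_*$ be the first even time after $t_0$ that is not good, or $N$ if that is smaller. We show that $t_*$ is good with probability $1-o(1)$. On that event $t_*=N$.

*The stable component.* The last line of (19) preserves the bound on $w_t$.

*The critical variables.* Apply Lemma 9 to $\mathcal V^p$. Lemma 8 gives $[\mathcal V^p]_t=O(R_t^{2p})$, and $\epsilon^{1/3}R_t=o(1)$ at good times. The error is therefore absorbed by the negative term of (11). Summing over at most $N=O(\epsilon^{-2})$ steps gives
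$$\mathbb E\,\mathcal V^p(\tau_{t_*},X_{t_*})+c\,\epsilon\,\mathbb E\sum_{\substack{t_0\le t<t_*\\t\text{ even}}}R_t^{2p-1}=O_p(\epsilon^{-1}).\tag{21}$$
With $p=100$, Markov's inequality shows that $\mathbb P(|X_{t_*}|>\epsilon^{-0.01})=O(\epsilon)$.

*The position in the valley.* Put $\tilde z_t=z_t-(\mathcal S^*\mathcal B^{-1}K)(z_t)$. Up to $t_*$ we have $|\tilde z_t-z_t|=O(\epsilon^{0.99})$. By (19), (3), and the identities $\Pi P=\Pi$ and $\Pi\mathcal S^*=0$,
$$\tilde z_{t+1}-\tilde z_t=\Pi e_t+O(\epsilon^{2.48})=-\eta\,\Pi(z_t)\bigl(\epsilon^2\nabla h(z_t)+\xi_t\bigr)+O(\epsilon^{2.47}).$$
The remainders sum to $O(\epsilon^{0.47})$. The centered noise terms form a stopped martingale with second moment $O(N\epsilon^3)=O(\epsilon)$. By Doob's inequality, its maximum is at most $\epsilon^{0.45}$ with probability $1-o(1)$. Since $\Pi\nabla h$ is Lipschitz, Grönwall's inequality gives $|z_t-\theta^\dagger(\tau_t)|=O(\epsilon^{0.45})$ for $t\le t_*$.

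All three bounds in (18) thus hold at $t_*$ with probability $1-o(1)$. Odd times satisfy them up to a factor of two. This proves the tracking bound.

### B.4 Convergence of the Empirical Law

Define the random measure
$$\mu_\epsilon=2\eta\epsilon^2\sum_{\substack{t_0\le t<t_*\\t\text{ even}}}\delta_{(\tau_t,X_t)}.$$
By (21), $\mathbb E\mu_\epsilon(|X|^p)=O_p(1)$ for every $p$. These random measures are therefore tight.

Let $f$ be smooth and compactly supported in $[0,T]\times\mathbb R^k\times\mathrm{Sym}_k$. Sum the increments of $f$, apply Lemma 9, and multiply by $\epsilon$. Before this multiplication, the martingale part has second moment $O(N\epsilon)$. Thus
$$\mu_\epsilon(\mathcal L_\tau f)=O(\epsilon^{1/3})+O_{\mathbb P}(\epsilon^{1/2}).$$

Let $\mu$ be any subsequential limit in distribution. Almost surely, its time marginal is Lebesgue measure, and $\mu(\mathcal L_\tau f)=0$ for a countable dense family of test functions. Write $\mu=d\tau\,\mu_\tau$. For almost every $\tau$, we then have $\mu_\tau(\mathcal L_\tau f)=0$ for all $f\in C_c^\infty$. By F4 and Theorem 1, $\mu_\tau=\pi_\tau$.

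The limit is deterministic, so convergence holds in probability. The moment bounds extend it to continuous functions of polynomial growth. The odd times have the same limit, because $X_{t+1}-X_t=O(\epsilon^{0.49})$. The first $t_0$ steps are negligible. This proves (7), and the symmetry of $\pi_\tau$ gives the version with $(-1)^tx_t$.

### B.5 The Hessian Spectrum

We have $\nabla^2L(\theta_t)=H(z_t)+\nabla^3L_0(z_t)[v_t]+O(\epsilon^{1.98})$. The critical block is separated from the rest of the spectrum by a fixed gap, and the off-diagonal block is $O(\epsilon^{0.99})$. Up to $O(\epsilon^{1.98})$, the top $k$ eigenvalues are therefore those of
$$U^\top\nabla^2L(\theta_t)U=\tfrac2\eta I+\epsilon Y_t+(-1)^t\epsilon\,\kappa[x_t]+O(\epsilon^{1.48}).$$
Evaluating $\kappa$ at $\theta^\dagger(\tau_t)$ instead of $z_t$ costs $O(\epsilon^{1.39})$. For the midpoint,
$$\tfrac12(\theta_t+\theta_{t+1})-z_t=(I-\tfrac\eta2H)v_t+\tfrac12e_t=O(\epsilon^{1.48}).$$
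Its Hessian is $H(z_t)+O(\epsilon^{1.48})$, and Weyl's inequality finishes the proof. ∎

## Appendix C. Proof of Theorem 3

**The gap identity.** The density solves $\mathcal L^*\rho=0$, and $\operatorname{div}\mathsf b=\operatorname{tr}Y$. For a smooth function $\psi$, the chain rule gives
$$\mathcal L^*\psi(\rho)=\tfrac\nu2\psi''(\rho)|\nabla\rho|_{\mathsf a}^2+\bigl(\rho\psi'(\rho)-\psi(\rho)\bigr)\operatorname{tr}Y.\tag{22}$$
Choose $\psi_n$ with $\psi_n(0)=\psi_n'(0)=0$ and
$$\psi_n''(r)=\frac1{r+1/n}-\frac1{r+n}.$$
Then $0\le\psi_n(r)\le2r\log n$. As $n\to\infty$, we have $\psi_n''(r)\uparrow1/r$ and $0\le r\psi_n'(r)-\psi_n(r)\uparrow r$.

Integrate (22) against dilations of a smooth cutoff that increase to one. The left side tends to zero, because $\psi_n(\rho)\le2\rho\log n$ and $\rho$ has all moments. Now let $n\to\infty$. Monotone convergence in the first term and dominated convergence in the second give
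$$\frac\nu2\int\frac{|\nabla\rho|_{\mathsf a}^2}\rho=-\mathbb E\operatorname{tr}Y.\tag{23}$$
The integrand is taken to be zero where $\rho=0$, since $\nabla\rho$ vanishes there.

By (23) and Cauchy–Schwarz, $|x||\nabla_x\rho|$ is integrable. Integration by parts and $\mathbb E\,xx^\top=\Sigma$ give
$$\mathbb E|\nabla_x\log\rho+\Sigma^{-1}x|_C^2=\mathbb E|\nabla_x\log\rho|_C^2-\operatorname{tr}(C\Sigma^{-1}).$$
Since $\operatorname{tr}(C\Sigma^{-1})=2\operatorname{tr}G$, this proves (8).

**Product densities.** Suppose $\mathcal D=0$. Let $\phi$ be the density of $\mathcal N(0,\Sigma)$, and put $Z=Y+\nu G$. The Ornstein–Uhlenbeck process with drift $-\nu Gx$ and noise covariance $\nu C$ preserves $\phi$. For smooth $f$ it follows that
$$\begin{aligned}\mathcal L^*\bigl(\phi(x)f(Y)\bigr)&=-\phi f\,(\operatorname{tr}Z-x^\top Z\Sigma^{-1}x)-\tfrac12\phi\,\langle\Sigma-xx^\top,\mathcal B\nabla f\rangle\\&=-\tfrac12\phi\,\bigl\langle\Sigma-xx^\top,\ f\,\mathcal J_{\Sigma^{-1}}Z+\mathcal B\nabla f\bigr\rangle.\end{aligned}$$
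The matrices $\Sigma-xx^\top$ span $\mathrm{Sym}_k$. This expression therefore vanishes identically if and only if
$$\nabla f=-f\,\mathcal B^{-1}\mathcal J_{\Sigma^{-1}}Z.\tag{24}$$

**The equivalences.** Under (a), the operator $\mathcal B^{-1}\mathcal J_{\Sigma^{-1}}$ is symmetric and positive definite. The Gaussian density of $Y$ in (9) solves (24). By F4 and uniqueness, (9) holds, and hence so does (b).

Clearly (b) implies (c). By (6), condition (c) says that $\mathcal J_\Sigma\mathbb EY=-\nu C$, which is (d). Taking traces gives (e).

Under (e), both nonnegative corrections in (8) vanish. The first gives $\nabla_x\rho=-\rho\,\Sigma^{-1}x$, so $\rho=\phi(x)f(Y)$. The second makes $f$ constant along the range of $\mathcal D$. Since $f$ is a probability density, $\mathcal D=0$. Now (24) holds. On the nonempty open set $\{f>0\}$, the operator $-\mathcal B^{-1}\mathcal J_{\Sigma^{-1}}$ is the Hessian of $\log f$, so it is symmetric. This is (a). ∎

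## Appendix D. Proofs of Theorem 5 and Corollary 6

### D.1 Weak Noise

Let $Y^\circ$ denote the traceless part of $Y$.

**Lemma 10.** *Let $k\ge2$. Suppose $\mathbb E|Y^\circ|\to0$ along a sequence $\nu\to0$. Then $x\to0$ in probability along that sequence, and $A^\circ=0$.*

*Proof.* We first prove a deterministic claim. On $[0,3]$, consider a sequence of solutions of
$$x(s)=x(0)+\int_0^sYx+n(s),\qquad Y(s)=Y(0)+sA-\tfrac12\mathcal B\int_0^sxx^\top+n'(s),$$
with continuous forcing terms $n,n'$. Suppose that $\int_0^3|x|^2$ is bounded, that $\int_0^3|Y^\circ|\to0$, and that $\delta=\sup(|n|+|n'|)\to0$. The claim is that $x\to0$ uniformly on $[1,2]$.

The second equation bounds the oscillation of $Y$. Since $\inf|Y^\circ|\to0$, we have $Y(s)=\lambda I+O(1)$ uniformly in $s$, for some sequence of scalars $\lambda$. Put $y=x-n$, so that $\dot y=Y(y+n)$. After passing to a subsequence, there are three cases.

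*Case $\lambda\to+\infty$.* For large $\lambda$, we have $\frac d{ds}|y|\ge\frac\lambda2|y|$ whenever $|y|>4\delta$. If $|y(s)|>4\delta$ for some $s\in[1,2]$, then $|y|\ge e^{\lambda/4}|y(s)|$ on $[5/2,3]$. The $L^2$ bound forces $|y(s)|=O(e^{-\lambda/4})$. The claim follows.

*Case $\lambda\to-\infty$.* Apply the same argument with time reversed.

*Case $\lambda$ bounded.* The $L^2$ bound and Grönwall's inequality bound $y$ uniformly. By Arzelà–Ascoli, a subsequence of $(x,Y)$ converges uniformly to an unforced solution with $Y(s)=\lambda(s)I$. Suppose its $x$-component is not identically zero. Then $x(s)=r(s)u$ for a fixed unit vector $u$, with $r>0$ and $\dot r=\lambda r$. The traceless part of the $Y$-equation reads
$$A^\circ=\tfrac12r(s)^2\,\bigl(\mathcal B(uu^\top)\bigr)^\circ.$$
If $(\mathcal B(uu^\top))^\circ\ne0$, then $r$ is constant. Hence $\lambda\equiv0$ and $\Sigma=r^2uu^\top$. Otherwise, both $\mathcal B(uu^\top)$ and $\mathcal B\Sigma=2A$ are nonzero multiples of $I$, so $\Sigma$ is again a multiple of $uu^\top$. Both conclusions contradict $\operatorname{rank}\Sigma=k\ge2$. This proves the claim.

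Now run (5) in stationarity on $[0,3]$. We have $\mathbb E\int_0^3|x|^2=3\operatorname{tr}\Sigma$ and $\mathbb E\int_0^3|Y^\circ|\to0$, and the forcing tends to zero uniformly in probability. The claim and Markov's inequality give $\sup_{[1,2]}|x|\to0$ in probability. Consequently $Y^\circ(2)-Y^\circ(1)\to A^\circ$ in probability. Both terms on the left tend to zero, so $A^\circ=0$. ∎

*Proof of Theorem 5(i).* The matrix $\lambda_{\max}(Y)I-Y$ is positive semidefinite and has norm at least $|Y^\circ|$. By (6),
$$\lambda_{\min}(\Sigma)\,\mathbb E|Y^\circ|\le\mathbb E\langle\Sigma,\lambda_{\max}(Y)I-Y\rangle=m(\nu)\operatorname{tr}\Sigma+\nu c_*.\tag{25}$$

Suppose $m(\nu)/\nu$ is bounded above along a sequence $\nu\to0$. Then $\mathbb E|Y^\circ|=O(\nu)$, and Lemma 10 gives $x\to0$ in probability. The last identity in (6) also gives $\mathbb E\operatorname{tr}Y=O(\nu)$. By (23) and $C\succ0$,
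$$\int|\nabla_x\rho|\le\Bigl(\int\frac{|\nabla_x\rho|^2}\rho\Bigr)^{1/2}=O(1).$$
The marginal density of the first coordinate of $x$ thus has bounded total variation, so it is uniformly bounded. This contradicts $x\to0$ in probability. Hence $m(\nu)/\nu\to+\infty$.

If $\liminf_{\nu\to0}m(\nu)\le0$, then (25) and Lemma 10 force $A^\circ=0$. This settles the case in which $A$ is not a multiple of $I$.

Under condition (a), formula (9) gives $m(\nu)\to\mathbb E\lambda_{\max}(Z)$ for a nondegenerate centered Gaussian matrix $Z$. This limit is positive, because $\lambda_{\max}(Z)>\operatorname{tr}Z/k$ almost surely. ∎

### D.2 Strong Noise

*Proof of Theorem 5(ii).* By (6) and (17), the laws of $(x,-Y/\nu)$ are tight as $\nu\to\infty$, and all moments of $Y/\nu$ are bounded. Let $(x,Q)$ be a subsequential limit. For $f\in C_c^\infty$, in the variables $(x,Q)=(x,-Y/\nu)$,
$$\nu^{-1}\mathcal Lf=-\langle Qx,\nabla_xf\rangle+\tfrac12\operatorname{tr}(C\nabla_x^2f)+O(\nu^{-2}).$$
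Pass to the limit and disintegrate. By F4, the conditional law of $x$ given $Q$ is almost surely invariant for $dx=-Qx\,ds+C^{1/2}dW$.

Projecting on the eigenvectors of $Q$ shows that such a law exists only if $Q\succ0$. It is then the centered Gaussian with covariance $\Sigma_Q=\mathcal J_Q^{-1}C$. By uniform integrability, $m(\nu)/\nu\to-\mathbb E\lambda_{\min}(Q)<0$ along the subsequence. Choosing a subsequence that attains the upper limit proves the first assertion.

For the second assertion, we first show that
$$\langle Q-G,\Sigma_Q-\Sigma\rangle<0\qquad\text{for all }Q\succ0,\ Q\ne G.\tag{26}$$
Differentiate $\mathcal J_Q\Sigma_Q=C$ in a direction $\dot Q\ne0$, and put $Z=\mathcal J_Q^{-1}\dot Q$. Then
$$\langle\dot Q,\dot\Sigma_Q\rangle=-\langle\mathcal J_{\Sigma_Q}Z,\mathcal J_QZ\rangle=-2\operatorname{tr}(\Sigma_QZQZ)-\operatorname{tr}(Z^2C)<0.$$
Since $\Sigma_G=\Sigma$, integrating along the segment from $G$ to $Q$ gives (26).

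Now let $\mathcal D=0$. Taking traces in the defining equations gives $\langle Q,\Sigma_Q\rangle=\langle G,\Sigma\rangle=\frac12\operatorname{tr}C$. From (6) and uniform integrability, $\mathbb E\langle Q,\Sigma\rangle=\frac12\operatorname{tr}C$. Fatou's lemma applied to $x^\top Gx$ gives $\mathbb E\langle G,\Sigma_Q\rangle\le\langle G,\Sigma\rangle$. Together these imply
$$\mathbb E\langle Q-G,\Sigma_Q-\Sigma\rangle\ge0.$$
By (26), $Q=G$ almost surely. The moment bounds (17) then give $\mathbb E|Y/\nu+G|^p\to0$ for every $p$. ∎

### D.3 Proof of Corollary 6

Theorem 2 gives the expansion with
$$\Delta(\nu)=-\frac1T\int_0^T\widetilde m_\tau(\nu)\,d\tau.$$
For $k=1$, the integrand is negative by (6) and the symmetry in $x$.

Let $k\ge2$. By (10) and (25), $\widetilde m_\tau(\nu)/\nu$ is bounded below uniformly in $\tau$ and $\nu$. Theorem 5(i) and Fatou's lemma give $\Delta(\nu)/\nu\to-\infty$ as $\nu\to0$.

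For $\nu\ge1$, the same ratio is uniformly bounded by (10) and (17). Theorem 5(ii), (10) and the reverse Fatou lemma give $\liminf_{\nu\to\infty}\Delta(\nu)/\nu>0$. ∎
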